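# Local Consistency Relaxations of Continuous MRFs Are Harder than Exact Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local consistency relaxations replace MAP inference with a problem that is meant to be easier. For discrete models the relaxation is a small linear program. For Gaussian models, Wald and Globerson showed that it is a small conic program, which is tight exactly when the model is convex decomposable. We ask whether the relaxation remains easier than MAP for other continuous models.

We show that it does not, even for pairwise polynomial potentials of degree four. Tightness of the relaxation is undecidable on a fixed graph, also when the energy is strongly convex on a box and its minimizer is known. Hence no finite family of moments captures the relaxation. Convex decomposability of a polynomial model on a box is undecidable as well, although convexity is decidable.

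Finally, we show that approximating the value of the relaxation is EXPTIME-complete for strongly convex quartic models on a box. For these models MAP can be approximated in polynomial time, and the relaxation unconditionally cannot.

## 1 INTRODUCTION

A standard approach to MAP inference in a Markov random field (MRF) is to optimize over pseudo-marginals, which need only agree on shared variables. With discrete variables this replaces an NP-hard problem by a linear program of polynomial size.

Wald and Globerson [20] studied this local consistency relaxation (LCR) for continuous variables. They proved that it is tight on convex decomposable (CD) models, namely those that can be rewritten as a sum of convex singleton and pairwise functions. For Gaussian MRFs they obtained a complete picture. Agreement on two moments is as strong as full consistency, the feasible set is described by $2\times2$ matrix inequalities, and the relaxation is tight if and only if the model is CD.

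Later work extended parts of this picture. Ruozzi [17] characterized tightness through graph covers, and several authors approximated the LCR by finite dimensional programs [2, 3]. This leaves a more basic question, which does not seem to have been raised: *is the continuous LCR actually easier than the problem it relaxes?*

We study this question for polynomial potentials, where the exact problem is well understood. The MAP value can always be computed by quantifier elimination [19], and for a convex energy on a box it can be approximated in polynomial time [5].

Our first result is that tightness of the LCR is undecidable for quartic MRFs. This holds on a fixed graph with one varying parameter. Over $\mathbb{R}^n$, four is the lowest degree at which a non-Gaussian energy can be bounded below, so the Gaussian picture fails at the first opportunity. Our second result is that convex decomposability, the hypothesis of the tightness theorem in [20], is also undecidable.

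These results concern exact properties, and one might hope that the bound itself is easy to compute. Our third result is that approximating it is EXPTIME-complete, even for strongly convex energies. This separates the relaxation from exact inference without any complexity assumption.

## 2 POLYNOMIAL MRFS AND THEIR RELAXATION

Let $G=(V,E)$ be a simple graph, and let each variable $x_i$ range over $\mathbb{R}$ or over a compact interval. We consider energies

$$F(\boldsymbol{x})=\sum_i f_i(x_i)+\sum_{ij}f_{ij}(x_i,x_j),$$

whose terms are polynomials. Algorithms receive rational coefficients written in binary. We call the MRF *quartic* if all terms have degree at most four, and write $\mathrm{MAP}(F)=\inf_{\boldsymbol x}F(\boldsymbol x)$.

*Pseudo-marginals* $p$ are probability measures $p_i,p_{ij}$ such that $p_{ij}$ has marginals $p_i$ and $p_j$. We require finite moments up to the degree of the model. The relaxation is

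$$\mathrm{LCR}(F)=\inf_p\mathbb{E}_p[F],\qquad \mathbb{E}_p[F]=\sum_i\mathbb{E}_{p_i}[f_i]+\sum_{ij}\mathbb{E}_{p_{ij}}[f_{ij}].$$

It is *tight* if $\mathrm{LCR}(F)=\mathrm{MAP}(F)$. The definition in [20] uses densities. This gives the same infimum, since passing each variable through its own small smoothing kernel preserves consistency.

As in [20], $\mathcal{M}_L$ is the set of vectors of expected monomials under pseudo-marginals. Given a finite vector of functions $\boldsymbol\psi_i$ for each node, the *weak LCR* asks only that $p_i$ and $p_{ij}$ agree on the expectation of $\boldsymbol\psi_i$. Its feasible set is denoted by $\mathcal{M}_L^{\psi}$.

A *reparameterization* is any collection of node and edge functions whose sum is $F$. These functions need not be polynomials.

**Definition 1** ([14, 20]). *An MRF is convex decomposable (CD) if it has a reparameterization consisting of convex functions.*

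For a function $h$ of one variable or of one edge, we write $\|h\|=(\mathbb{E}_p[h^2])^{1/2}$. Consistency makes this unambiguous. We also write $w_+=\max(w,0)$ and $w_-=\max(-w,0)$.

## 3 CONVEXITY DOES NOT SIMPLIFY THE LCR

We first show that a model on a box can be made strongly convex without changing its relaxation. We use two small MRFs. The first is

$$D(w,a_1,a_2)=w^2+a_1^4+a_2^4-2w(a_1^2-a_2^2).$$

It has a non-polynomial reparameterization with two nonnegative edge terms:

$$D=\big[(a_1^2-w_+)^2+2a_1^2w_-\big]+\big[(a_2^2-w_-)^2+2a_2^2w_+\big].\tag{1}$$

Thus $D$ splits $w$ into its positive and negative parts. The second is the frustrated Gaussian triangle

$$T(a,b,c)=(a-b)^2+(b-c)^2+(c+a)^2=a^2+b^2+c^2+(a-b+c)^2.$$

To *pin* a variable $x$, we introduce six new variables and add

$$\Pi(x)=D(x,a_1,a_2)+20\,T(a_1,b_1,c_1)+20\,T(a_2,b_2,c_2).$$

**Lemma 3.1.** *The pin vanishes at the origin and has the following properties.*

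1. *$\mathbb{E}_p[\Pi]\ge0$ for all pseudo-marginals. Every law of $x$ on $[-1,1]$ extends to pseudo-marginals on $[-1,1]^7$ with $\mathbb{E}_p[\Pi]=0$.*
2. *$\Pi\ge\frac12\min(x^2,1)$ at every point of $\mathbb{R}^7$.*
3. *$\nabla^2\Pi\succeq I$ on $[-1,1]^7$.*

The proof is in the appendix. Now let $L-1$ bound the operator norm of $\nabla^2F$ on $[-1,1]^n$. Such a bound can be read from the coefficients in polynomial time. Properties 1 and 3 then give:

**Corollary 3.2.** *If $F$ is a quartic MRF on $[-1,1]^n$, then the quartic MRF $F^+=F+L\sum_i\Pi(x_i)$ on $[-1,1]^{7n}$ satisfies $\nabla^2F^+\succeq I$ and $\mathrm{LCR}(F^+)=\mathrm{LCR}(F)$.*

## 4 UNDECIDABILITY OF TIGHTNESS

An assignment stores one number at each node, whereas pseudo-marginals store a whole set of numbers, the support of $p_i$. We will make these sets obey recursive rules.

**Definition 2.** *A rule system is a finite set $\mathcal S$ of states with a root $o$. Each state is a base, union or intersection state. A non-base state $s$ has two children $t_1(s),t_2(s)\in\mathcal S$ and two integer multipliers $m_{s,1},m_{s,2}\ge5$. No intersection state is its own child. Writing $A_{s,k}=m_{s,k}A_{t_k(s)}$, the system defines sets of positive integers by*

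$$A_s=\{1\},\qquad A_s=A_{s,1}\cup A_{s,2},\qquad A_s=A_{s,1}\cap A_{s,2},$$

*according to the type of $s$.*

Membership of an integer depends only on membership of smaller integers, so the sets are well defined.

**Lemma 4.1.** *There is a family of rule systems indexed by $\nu\in\mathbb N$ such that $\{\nu:A_o\neq\emptyset\}$ is recursively enumerable and undecidable. One multiplier equals $30\cdot2^\nu$, and everything else is independent of $\nu$.*

We represent an integer $N$ by the point $1/N$. For a set $A$ of positive integers and $r\ge0$, define the truncated distance

$$g_A(r)=\min\Big\{\inf_{N\in A}\big|r-\tfrac1N\big|,\ \tau(r)\Big\},\qquad\tau(r)=\tfrac18\min(r,r^2).$$

In particular $g_\emptyset=\tau$. The truncation makes these functions follow the rules of the system.

**Lemma 4.2.** *Each $g_A$ is 1-Lipschitz, and for every positive integer $m$,*

$$g_{A\cup B}=\min(g_A,g_B),\qquad g_{A\cap B}=\max(g_A,g_B),\qquad g_{mA}(r/m)\le g_A(r)/m.$$

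We can now state our first main result.

**Theorem 4.3.** *There is a family $F_\theta$ of quartic MRFs over $\mathbb{R}^n$, on a fixed graph and with coefficients in $\mathbb{Q}[\theta]$, such that $\mathrm{MAP}(F_\theta)=F_\theta(\boldsymbol0)=0$ and the set*

$$\{\theta\in\mathbb{Q}\cap[0,1]:\ \text{the LCR of }F_\theta\text{ is tight}\}$$

*is not recursively enumerable. In particular it is undecidable. The same holds for a family over $[-1,1]^n$ with $\nabla^2F_\theta\succeq I$ for all $\theta\in[0,1]$.*

The appendix proves the two lemmas and the theorem. The argument has four steps:

- Each state $s$ gets a variable $x_s$. A penalty $P$ asks that $x_s$ be supported on $0$ and the reciprocals of $A_s$. A reward is paid when $x_o\ne0$.
- If $A_o\neq\emptyset$, finitely supported pseudo-marginals collect a reward at no penalty.
- Polynomial penalties are soft, so small violations are cheap. However, Lem. 4.2 shows that every rule contracts errors. The truncated distances are therefore $O(\mathbb{E}_p[P]^{1/2})$ in norm, regardless of the depth of the recursion. If $A_o=\emptyset$, the penalty outweighs the reward.
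- A pin prevents true assignments from gaining anything, so the MAP value is zero in both cases.

### 4.1 RELATION TO GAUSSIAN MRFS AND WEAK LCR

Over $\mathbb{R}^n$ the degree in Thm. 4.3 is optimal. A polynomial of degree at most three that is bounded below is quadratic. For quadratic models $\mathcal M_L$ is explicit [20, Claim 5.1], and tightness is decidable.

For Gaussian MRFs, the weak LCR with $\boldsymbol\psi_i=[x_i,x_i^2]$ equals the full LCR [20, Claim 5.2]. Neither of these two claims has a quartic analogue.

**Corollary 4.4.** *For quartic MRFs on the graph of Thm. 4.3, neither $\mathcal M_L$ nor its closure is semialgebraic. Moreover, no finite vectors $\boldsymbol\psi_i$ of semialgebraic functions, such as polynomials or splines, make the weak LCR value equal to $\mathrm{LCR}(F_\theta)$ for all $\theta\in[0,1]$.*

The theorem also limits optimality certificates. Since the tight instances are not recursively enumerable, every sound scheme of finite, algorithmically checkable certificates of tightness misses some tight instance.

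## 5 UNDECIDABILITY OF CONVEX DECOMPOSABILITY

Given Thm. 4.3, it is natural to fall back on the sufficient condition of [20] and test whether the model is CD. Convexity of a polynomial is a first order statement about real numbers, so it is decidable [19]. Convex decomposability quantifies over functions, and this difference turns out to be essential.

**Theorem 5.1.** *It is undecidable whether a pairwise MRF on a box, with polynomial potentials of degree at most 12, is CD. This holds on a fixed graph, and under the promise that $F$ is convex.*

The proof, given in the appendix, uses the same rule systems:

- Every edge function is convex, with a Hessian that is singular along one or two lines. A single node function, at the root, is slightly concave.
- If $A_o=\emptyset$, the functions $g_{A_s}^2$ prescribe how to move curvature through the graph until all terms are convex.
- If $A_o\neq\emptyset$, a finite sum of directional second derivatives is negative and invariant under reparameterization.

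## 6 THE COMPLEXITY OF COMPUTING THE BOUND

On a box, the LCR can be approximated by restricting the variables to a grid. The cost is polynomial in the inverse accuracy and in the magnitude of the coefficients. Convex minimization is polynomial in the *logarithms* of these quantities. Our last result shows that no algorithm for the LCR achieves this.

**Theorem 6.1.** *Consider quartic MRFs on $[-1,1]^n$ with $\nabla^2F\succeq I$.*

1. *$\mathrm{MAP}(F)$ can be approximated within $2^{-k}$ in time polynomial in $k$ and the input length.*
2. *$\mathrm{LCR}(F)$ can be approximated within $2^{-k}$ in exponential time.*
3. *It is EXPTIME-hard to distinguish $\mathrm{LCR}(F)\le-7$ from $\mathrm{LCR}(F)\ge-3$.*

By the time hierarchy theorem, no polynomial time algorithm approximates $\mathrm{LCR}(F)$ on this class within additive error 1.

The reduction starts from multi-prover proofs. A verifier draws a uniform bit string $r$, sends queries $q(r)=(q_1,\dots,q_k)$ to $k$ provers, and accepts or rejects their answers $a=(a_1,\dots,a_k)$. A strategy $p(a\mid q)$ is *no-signaling* if, for every $i$, the joint law of the answers other than $a_i$ does not depend on $q_i$. We use the following result of Kalai, Raz and Rothblum.

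**Theorem 6.2** ([8]). *Every language in EXPTIME has such a verifier, running in polynomial time with polynomially many provers, with the following property. On inputs in the language, some no-signaling strategy is accepted with probability at least $7/8$. On other inputs, every no-signaling strategy is accepted with probability at most $1/8$.*

One real variable can hold the whole transcript $(r,q,a)$. Each no-signaling condition says that two functions of the transcript have the same law, and local consistency around a cycle enforces exactly this kind of condition. The details are in the appendix.

## 7 RELATED WORK

The closest result on tightness is due to Ruozzi [17], who gives necessary and sufficient conditions in terms of graph covers. These conditions range over all covers, and Thm. 4.3 shows that they cannot be turned into an algorithm.

For discrete models, Průša and Werner [16] proved that the relaxation is as hard as general linear programming. They also use marginalization constraints to encode computation. In their setting the relaxation remains solvable in polynomial time.

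Fix and Agarwal [3] and Bauermeister et al. [2] restrict the dual functions to finite dimensional spaces, which amounts to a weak LCR. Nie et al. [15] characterize finite convergence of the related sparse moment hierarchy, and show that polynomial dual solutions need not exist. Cor. 4.4 rules out all semialgebraic test functions at once.

Convex decompositions were studied by Griewank and Toint [4], and more recently by Kubjas et al. [9]. Deciding convexity of quartics is NP-hard [1]. We know of no earlier undecidability result for convex decomposability. The frustrated triangle of Section 3 is a standard example of a Gaussian model that is not walk-summable [11, 18].

Several of our tools come from other areas. The simulation of zero tests by conjunction in Lem. 4.1 is due to Lincoln et al. [10], and similar equations over sets of numbers appear in Jeż and Okhotin [6]. Kalai, Raz and Regev [7] used no-signaling proofs to obtain space lower bounds for approximating linear programs. Our contribution is to realize such systems with scalar variables and pairwise polynomials, in a way that survives soft constraints and strong convexity.

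## 8 DISCUSSION

Beyond Gaussian models, the LCR can be strictly harder than MAP inference. Its tightness and the CD condition are undecidable, and its value is intractable on a class where MAP is tractable. These are worst case results. They do not affect models that are given with a convex decomposition, or low accuracy solutions on a box with moderate coefficients.

Some questions remain. The gap in Thm. 4.3 can be extremely small, and we do not know whether the LCR value of a quartic MRF over $\mathbb{R}^n$ can be approximated by any algorithm. We also do not know whether Thm. 5.1 holds in degree four, or over $\mathbb{R}^n$.

## A Proofs

### A.1 Proof of Lem. 3.1

*Proof.* By Eq. (1), $\Pi$ is a sum of nonnegative edge terms, so $\mathbb{E}_p[\Pi]\geq0$. Given a law of $x$, let $a_1=\pm\sqrt{x_+}$ and $a_2=\pm\sqrt{x_-}$ with uniformly random signs. Both terms of Eq. (1) vanish. On the three edges of the $k$th triangle use the laws of $(a_k,a_k)$, $(a_k,a_k)$ and $(-a_k,a_k)$. These are consistent because $a_k$ is symmetric, and they have zero cost. This proves property 1.

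Next, $\min(x_+,1)\le|x_+-a_1^2|+|a_1|$, and similarly for $x_-$ and $a_2$. Squaring and adding gives $\min(x^2,1)\le2D+2a_1^2+2a_2^2\le2\Pi$.

Finally, the second derivative of $D$ in direction $(u,v_1,v_2)$ is

$$2u^2+(12a_1^2-4x)v_1^2+(12a_2^2+4x)v_2^2-8a_1uv_1+8a_2uv_2.$$

Since $8|uv|\le u^2/2+32v^2$, on the box this is at least $u^2-36(v_1^2+v_2^2)$. Each term $20T$ has Hessian at least $40I$ in its own variables, which gives property 3. □

### A.2 Proof of Lem. 4.1

*Proof.* By Minsky's theorem [12, 13], there is a two-counter machine for which halting from counter values $(\nu,0)$ is undecidable. Each transition increments a counter, decrements a positive counter, or checks that a counter is zero.

We describe the reachable counter values by equations over subsets of $\mathbb{Z}^2$. Start with

$$Z=\{(0,0)\},\qquad U_j=Z\cup(U_j+e_j)\quad(j=1,2),\qquad U=U_1\cup(U+e_2).$$

In the least solution, $U_1,U_2$ are the nonnegative axes and $U$ is the nonnegative quadrant. Each control state $q$ gets a set $Y_q$. A transition from $q$ on counter $j$ gets the set

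$$(Y_q+e_j)\cap U,\qquad(Y_q-e_j)\cap U,\qquad\text{or}\qquad Y_q\cap U_{3-j},$$

according to its kind. Let $Y_q$ be the union of the sets of the transitions entering $q$, together with $Z+(\nu,0)$ if $q$ is initial. We make all unions binary by adding sets, padding where needed with the empty set $O=O\cup O$. In the least solution, $Y_q$ consists of the counter values reachable at $q$. The root is the halting state.

Let $Y^{(k)}$ be the value of a set $Y$ after $k$ parallel iterations of the equations, starting from empty sets. Encode $Y$ by

$$A_Y=\{2^i3^j30^k:\ k\ge1,\ (i,j)\in Y^{(k)}\}.$$

The map $(i,j,k)\mapsto2^i3^j30^k$ is injective on $\mathbb{Z}^3$. The encoded sets therefore satisfy the same union and intersection equations, with a shift by $(d_1,d_2)$ replaced by the multiplier $30\cdot2^{d_1}3^{d_2}$. This includes the zero shift. All these multipliers are integers of size at least 10. The set $Z$ is described by $A_Z=30\{1\}\cup30A_Z$. We obtain a rule system whose root set is nonempty exactly when the machine halts. □

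### A.3 Proof of Lem. 4.2

*Proof.* The function $g_A$ is an infimum of 1-Lipschitz functions. The union formula is immediate, and the scaling formula follows from $\tau(r/m)\le\tau(r)/m$.

Clearly $\max(g_A,g_B)\le g_{A\cap B}\le\tau$. It remains to consider $r>0$ with $g_A(r),g_B(r)<\tau(r)$. The two distances are then attained at points $1/N,1/N'\geq 7r/8$ with $N\in A$ and $N'\in B$. If $N\ne N'$, then

$$\Big|\frac1N-\frac1{N'}\Big|\ge\frac1{NN'}\ge\frac{49r^2}{64}>2\tau(r),$$

which is impossible. Hence $N=N'\in A\cap B$, and the three functions agree at $r$. □

### A.4 Proof of Thm. 4.3

*Proof.* Fix a rule system. Introduce a variable $x_s$ for each state, and variables $y_{s,1},y_{s,2}$ for each non-base state. Let $P$ be the sum of the following terms, in which all other variables are new.

- For a base state: $x_s^2(x_s-1)^2$.
- For a non-base state and $k=1,2$: the *link* $y_{s,k}^2(y_{s,k}-x_t/m)^2$, where $t=t_k(s)$ and $m=m_{s,k}$.
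- For an intersection state: $\sum_k(x_s-y_{s,k})^2$.
- For a union state: $(x_s^2-w_s^2)^2+D(w_s,a_{s,1},a_{s,2})+\sum_k(a_{s,k}^2-y_{s,k})^2$.
- For the root, in addition: $(z-x_o^2)^2+R^2+\Pi(z)$, where $R=z^2-2z+z'^2$.

Define the quartic MRF

$$F=10^8P-z^4.$$

We show that $\mathrm{MAP}(F)=0$, and that $\mathrm{LCR}(F)=0$ if and only if $A_o=\emptyset$.

**The MAP value.** If $|z|\ge4$ then $R\ge z^2/2$. So at every point,

$$z^2\le16\min(z^2,1)+2|R|.\tag{2}$$

Squaring and using Lem. 3.1 gives $z^4\le512\min(z^2,1)+8R^2\le1024P$. Thus $F\ge0=F(\boldsymbol0)$.

**The case $A_o\neq\emptyset$.** Take $N\in A_o$. Let $x_s$ have mass $1/N$ at each point of

$$X_s=\{1/j:\ j\in A_s,\ j\le N\},\tag{3}$$

and its remaining mass at $0$. At an intersection state set $y_{s,k}=x_s$. At a union state set $w_s=x_s$ when $x_s$ is the reciprocal of an element of $A_{s,1}$, and $w_s=-x_s$ otherwise. Then set $y_{s,1}=(w_s)_+$, $y_{s,2}=(w_s)_-$ and $a_{s,k}=\sqrt{y_{s,k}}$.

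Every nonzero atom of $y_{s,k}$ has mass $1/N$, and lies at some $1/j$ with $j\in mA_t$ and $j\le N$. On the link edge, couple it with the atom $m/j$ of $x_t$, which has the same mass. Couple the remaining mass of $x_t$ with $y_{s,k}=0$. Finally set $z=x_o^2$ and $z'=\sqrt{2z-z^2}$, and extend to the pin by Lem. 3.1.

These pseudo-marginals are supported in $[-1,1]$ and have $\mathbb{E}_p[P]=0$. Hence $\mathrm{LCR}(F)\le-N^{-9}<0$.

**The case $A_o=\emptyset$.** For $x\in\mathbb{R}$ define $h_A(x)=\min(|x|,1)\,g_A(|x|)$. This function is even and vanishes at $0$, and $|h_A'(x)|\le2\min(|x|,1)$ almost everywhere. Therefore

$$|h_A(x)-h_A(y)|\le\min\big(2|x-y|,\ |x^2-y^2|\big).\tag{4}$$

We also have

$$h_A(y)\le h_A(x)+3|y(y-x)|.\tag{5}$$

Indeed, if $|y-x|\ge|y|$ then $h_A(y)\le y^2\le|y(y-x)|$. Otherwise $|x+y|\le3|y|$, and Eq. (4) applies.

Take any pseudo-marginals, and put $\varepsilon^2=\mathbb{E}_p[P]$. After applying Eq. (1), all terms of $P$ are nonnegative, so each has expectation at most $\varepsilon^2$. Write $h_s=h_{A_s}$ and $h_{s,k}=h_{A_{s,k}}$. Let $\beta=\max_s\|h_s(x_s)\|$, which is finite because $h_s(x)\le|x|$.

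By Eq. (5) and the scaling formula of Lem. 4.2, each link gives

$$\|h_{s,k}(y_{s,k})\|\le\|h_{s,k}(x_t/m)\|+3\varepsilon\le\beta/5+3\varepsilon.$$

We now bound $\|h_s(x_s)\|$ for each type of state.

- At a base state, $h_s(x)\le|x(x-1)|$, so the norm is at most $\varepsilon$.
- At an intersection state, $h_s\le h_{s,1}+h_{s,2}$. By Eq. (4), the norm is at most $\sum_k(\|h_{s,k}(y_{s,k})\|+2\varepsilon)\le2\beta/5+10\varepsilon$.
- At a union state, Eq. (4) gives $\|h_s(x_s)\|\le\|h_s(w_s)\|+\varepsilon$. Moreover $h_s(w)\le h_{s,1}(w_+)+h_{s,2}(w_-)$. Replacing $(w_s)_\pm$ by $a_{s,k}^2$ costs at most $2\varepsilon$, and so does replacing $a_{s,k}^2$ by $y_{s,k}$. The norm is at most $2\beta/5+15\varepsilon$.

Hence $\beta\le2\beta/5+15\varepsilon$, so $\beta\le25\varepsilon$.

Since $A_o=\emptyset$, we have $h_o(x)\ge\frac18\min(x^4,1)$. Consequently

$$\min(z^2,1)\le2\min(x_o^4,1)+2|z-x_o^2|\le16h_o(x_o)+2|z-x_o^2|.$$

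Together with Eq. (2), this gives $\|z^2\|\le16(400\varepsilon+2\varepsilon)+2\varepsilon\le10^4\varepsilon$. Thus $\mathbb{E}_p[F]\ge0$, and the LCR is tight.

**Conclusion.** Apply the construction to Lem. 4.1. Only one link depends on $\nu$. It has the form $y^2(y-\theta x)^2$ with $\theta=\theta_\nu=1/(30\cdot2^\nu)$. Letting $\theta$ vary defines $F_\theta$, and the proof that the MAP value is zero holds for all $\theta$. The set $\{\nu:A_o=\emptyset\}$ is not recursively enumerable, which proves the first statement.

Both cases remain valid when all variables are restricted to $[-1,1]$. Apply Cor. 3.2 with one constant $L$ for all $\theta\in[0,1]$. The new energy is still nonnegative and vanishes at the origin, which proves the second statement. □

### A.5 Proof of Cor. 4.4

*Proof.* Suppose that minimizing the linear objective of $F_\theta$ over some fixed semialgebraic set gives $\mathrm{LCR}(F_\theta)$ for all $\theta\in[0,1]$. By quantifier elimination, $\{\theta\in[0,1]:\mathrm{LCR}(F_\theta)\ge0\}$ is then a finite union of points and intervals. Since $\theta_\nu$ decreases to $0$, tightness at $\theta_\nu$ is eventually constant in $\nu$, and hence decidable. This contradicts Lem. 4.1.

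This covers $\mathcal M_L$ and its closure. For the weak LCR, the possible expectations of the monomials and of $\boldsymbol\psi$ on a node or edge form the convex hull of the range of a semialgebraic map. This hull is semialgebraic by Carathéodory's theorem. The set $\mathcal M_L^\psi$ is obtained from these hulls by linear constraints and a projection, so it is semialgebraic too. □

### A.6 Proof of Thm. 5.1

Raising all multipliers to the same power raises all elements of the sets $A_s$ to that power. We may therefore assume in Lem. 4.1 that every multiplier satisfies $m^2\ge256|\mathcal S|$.

#### A.6.1 The Edge Functions

We use *narrow* variables in $[0,2]$ and *wide* variables in $[0,5]$. A wide variable has two *zones* $b_k+[0,2]$, where $b_1=0$ and $b_2=3$. For an edge function $f$, let $Q$ denote its second derivative in direction $(u,v)$.

A *scaling edge* joins narrow variables $x,y$ and has

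$$f=(x-y/m)^4+(x+y)^2,\qquad Q=12(x-y/m)^2(u-v/m)^2+2(u+v)^2.$$

We call its line $x=y/m$ *linked*.

A *zone edge* of type $J\subseteq\{1,2\}$ joins a wide variable $w$ and a narrow variable $y$. Put $\xi=w-y$ and $W(\xi)=\xi^2(\xi-3)^2$. Choose rational polynomials $\Phi,\Psi$ and a constant $\gamma$ with $\Phi''=W$ and $\Psi''=\gamma W$, such that $\Psi'(b_k)$ equals $1/2$ for $k\in J$ and $0$ otherwise. This is possible since $\int_0^3W>0$. Define

$$f=(y+\Psi(\xi))^2+C_0\Phi(\xi).$$

With $u,v$ the increments of $w,y$,

$$Q=2\big(v+\Psi'(\xi)(u-v)\big)^2+\big[C_0+2\gamma(y+\Psi(\xi))\big]W(\xi)(u-v)^2.$$

Fix an integer $C_0$ for which the square bracket is at least 1 on the rectangle. The line $w=y+b_k$ is *linked* if $k\in J$, and *free* otherwise.

All these functions are convex and have degree at most 12. On a linked line, $Q$ vanishes in direction $(1,-1)$. On a free line, it vanishes in direction $(1,0)$.

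**Claim A.1.** *There is an absolute integer $K$ with the following property. Let $i,j$ be the endpoints of one of these edges, in either order, with increments $u_i,u_j$. Let $g_i,g_j$ be 1-Lipschitz with values in $[0,1]$, and let $0<\kappa\le1$. Suppose that $g_i(x_i)\le\kappa g_j(x_j)$ on every linked line. If $i$ is wide, suppose also that $g_i(x_i)=0$ on every free line. Then throughout the rectangle,*

$$g_i(x_i)^2u_i^2\le2\kappa^2g_j(x_j)^2u_j^2+KQ.$$

*Proof.* Let $\rho=|x-y/m|$ for a scaling edge, and $\rho=\min_k|\xi-b_k|$ for a zone edge. Changing $x$ or $w$ by $\rho$ moves the point to a linked or free line within the rectangle. Below, $C$ denotes absolute constants.

In both cases $Q\ge2\lambda^2+\rho^2\mu^2$, where $\lambda,\mu$ are the two linear forms in $(u,v)$ displayed in $Q$. Also $\rho\le2$ and $|u|+|v|\le C(|\lambda|+|\mu|)$, uniformly in $m$. Hence

$$\rho(|u|+|v|)\le C\sqrt Q.$$

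For a zone edge, replacing $\Psi'(\xi)$ by $\Psi'(b_k)$ changes $\lambda$ by at most $C\rho|u-v|$. So for both kinds of edge, $|u+v|\le C\sqrt Q$ if the line reached is linked, and $|v|\le C\sqrt Q$ if it is free.

If the line is linked, then

$$g_i(x_i)|u_i|\le(\kappa g_j(x_j)+2\rho)|u_i|\le\kappa g_j(x_j)|u_j|+C\sqrt Q.$$

If it is free, then $g_i(x_i)|u_i|$ is at most $\rho|u|$ for wide $i$, and at most $|v|$ for narrow $i$. Both are at most $C\sqrt Q$. Squaring proves the claim. □

#### A.6.2 The Reduction

Each state has a narrow variable $x_s$. A union state also has a wide variable $w_s$ and narrow variables $y_{s,1},y_{s,2}$. We join $w_s$ to $x_s$ by a zone edge of type $\{1,2\}$, and to $y_{s,k}$ by one of type $\{k\}$.

The *source* of $(s,k)$ is $y_{s,k}$ for a union state, and $x_s$ for an intersection state. With $t=t_k(s)$ and $m=m_{s,k}$, we add a narrow variable $y'$, a wide variable $w'$, and the path

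$$\text{source}\ \xrightarrow{\ \text{scaling by }m\ }\ y'\ \xrightarrow{\ \text{type }\{1\}\ }\ w'\ \xrightarrow{\ \text{type }\{1,2\}\ }\ x_t.$$

The linked line of the first edge is $\text{source}=y'/m$. The energy is

$$F=8K\sum_{e}f_e+\sum_{s\text{ base}}(x_s-1)^4-10^{-5}x_o^6.$$

**If $A_o=\emptyset$, then $F$ is CD.** Write $g_s=g_{A_s}$ and $g_{s,k}=g_{A_{s,k}}$. On $[0,2]$ these functions are at most $1/4$. Let $(g\,|\,g')$ be the function on $[0,5]$ that equals $g(w)$ on the first zone, equals $g'(w-3)$ on the second, and is linear in between. It is again 1-Lipschitz.

For each edge $(i,j)$, define functions $\sigma_i,\sigma_j$ as follows.

| $(i,j)$ | $\sigma_i$ (received by $i$) | $\sigma_j$ (paid by $j$) |
|---|---|---|
| $(x_s,w_s)$ | $g_s^2$ | $2(g_{s,1}\mid g_{s,2})^2$ |
| $(w_s,y_{s,1})$ | $4(g_{s,1}\mid 0)^2$ | $8g_{s,1}^2$ |
| $(w_s,y_{s,2})$ | $4(0\mid g_{s,2})^2$ | $8g_{s,2}^2$ |
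| $(\text{source},y')$ | $8g_{s,k}^2$ | $16g_t^2/m^2$ |
| $(y',w')$ | $16g_t^2/m^2$ | $32(g_t\mid g_t)^2/m^2$ |
| $(w',x_t)$ | $32(g_t\mid g_t)^2/m^2$ | $64g_t^2/m^2$ |

By Lem. 4.2, Claim A.1 applies to each row, with $\kappa=1/m$ in the fourth row and $\kappa=1$ elsewhere. Multiplying its conclusion by a constant that is at most 8 gives $\sigma_iu_i^2\le\sigma_ju_j^2+8KQ$.

Choose functions with $H_i''=\sigma_i$ and $H_j''=\sigma_j$. Replace the edge term by $8Kf_e-H_i+H_j$, which is convex. To preserve $F$, add $H_i$ to node $i$ and subtract $H_j$ from node $j$.

It remains to check the second derivatives of the node terms. Every node other than the $x_s$ receives at least what it pays. A non-base node $x_s$ receives at least $g_s^2$, and a base node starts with $12(x-1)^2\ge g_s^2$. Each $x_s$ pays on at most $2|\mathcal S|$ edges, for a total of at most $g_s^2/2$. At the root, $g_o=\tau\ge x^2/16$ on $[0,2]$. The surplus $g_o^2/2\ge x^4/512$ therefore covers the second derivative $-3\cdot10^{-4}x^4$ of the concave term. So all terms are convex.

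**If $A_o\neq\emptyset$, then $F$ is not CD.** We give each variable a finite set of *marked* values. For $x_s$ this is the set $X_s$ of Eq. (3). At a union state, partition $X_s$ into sets $X_{s,k}$ of reciprocals of elements of $A_{s,k}$. Mark $X_{s,k}$ at $y_{s,k}$, and $X_{s,1}\cup(3+X_{s,2})$ at $w_s$. If a source has marked set $X$, then $mX\subseteq X_t$. Mark $mX$ at $y'$, and $mX\cup(3+(X_t\setminus mX))$ at $w'$.

On each edge, the linked lines match the marked values of the two endpoints bijectively. The only exceptions are marked values of a wide variable in the zone of a free line. For a smooth parameterization, let $\Lambda$ be the sum of:

- the second derivative of each node term at each of its marked values;
- the second derivative of each edge term in direction $(1,-1)$ at each matched pair;
- the second derivative of each edge term in direction $(1,0)$ at $(w,w-b_k)$, for each unmatched marked value $w$ in zone $k$.

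For the given terms of $F$, only the concave term contributes. Thus $\Lambda=-3\cdot10^{-4}\sum_{x\in X_o}x^4<0$.

Each marked value is counted once at its node and once on each incident edge. So $\Lambda$ is unchanged when a smooth function of one variable moves between an edge and a node. Any two smooth parameterizations of the same energy differ by such moves and by constants, since their edge terms have equal mixed derivatives.

Suppose that $F$ has a convex reparameterization. Convolve both parameterizations with the same smooth, nonnegative product kernel of small width, on a slightly smaller box. All evaluation points are interior, so $\Lambda$ is defined for both results and takes the same value on them. This value is nonnegative, because convolution preserves convexity. Letting the width tend to zero contradicts $\Lambda<0$.

Thus $F$ is CD exactly when $A_o=\emptyset$. Finally, convexity of $F$ is decidable and is necessary for CD. An algorithm for convex instances would therefore decide all instances. □

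### A.7 Proof of Thm. 6.1

Part 1 follows from the ellipsoid method [5]. For part 2, round every variable to a grid of mesh $\eta$. This preserves consistency, and changes $\mathbb{E}_p[F]$ by at most $\eta$ times the sum of the terms' Lipschitz constants. An exponentially small $\eta$ suffices, and the LCR on the grid is a linear program of exponential size. We turn to part 3.

#### A.7.1 No-Signaling as Equality of Laws

Fix a verifier from Thm. 6.2 and an input. Pad the queries and answers to fixed lengths, and regard $\omega=(r,q,a)$ as an $\ell$-bit integer. We also regard $r$ and each $q_i,a_i$ as elements of cyclic groups, so that $\omega$ ranges over a product group of order $2^\ell$. Define the following maps, all computed by polynomial size circuits:

- $U_0$ is the identity, and $U_0'$ adds one to $r$.
- For $i\ge1$, $U_i$ sets $a_i$ to zero, and $U_i'$ also adds one to $q_i$.
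- $\mathrm{Acc}(\omega)$ equals 1 if $q=q(r)$ and the verifier accepts, and 0 otherwise.

Call a law $\pi$ of $\omega$ *balanced* if the image laws satisfy $U_i\pi=U_i'\pi$ for all $i\ge0$. This holds exactly when $r$ is uniform and independent of $(q,a)$, $q$ is uniform, and $\pi(a\mid q)$ is no-signaling. In that case $\mathbb{E}_\pi[\mathrm{Acc}]$ is $\alpha$ times the acceptance probability, where $\alpha=2^{-|q|}$ and $|q|$ is the total query length.

**Claim A.2.** *If $\|U_i\pi-U_i'\pi\|_1\le4^{-\ell}$ for all $i\geq0$, then $\pi\le2\pi'$ pointwise for some balanced law $\pi'$.*

*Proof.* For a character $\chi$, write $\hat\pi(\chi)=\sum_\omega\pi(\omega)\chi(\omega)$. Call $\chi$ *forbidden* if it is nontrivial on $r$, or if for some $i$ it is trivial on $a_i$ and nontrivial on $q_i$. A law is balanced exactly when its forbidden coefficients vanish.

For forbidden $\chi$, the hypothesis gives $|1-\zeta||\hat\pi(\chi)|\le4^{-\ell}$ for some $2^\ell$th root of unity $\zeta\ne1$. Since $|1-\zeta|\ge2^{-\ell}$, we get $|\hat\pi(\chi)|\le2^{-\ell}$. Deleting the forbidden coefficients gives a real function $\tilde\pi$ of total mass one. By Fourier inversion, $|\tilde\pi-\pi|\le2^{-\ell}$ pointwise. Take $\pi'=(\tilde\pi+2^{-\ell})/2$. □

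#### A.7.2 Circuits as Paths

A *step* is a map on the integers that sends $x$ to $\lfloor x/2\rfloor+c$ if $x$ is even, and to $\lfloor x/2\rfloor+c'$ if $x$ is odd. Here $c,c'$ are nonnegative integers.

Suppose $x=\sum_{j<h}2^jb_j$ with bits $b_j$, and let $\gamma_j\geq 0$ be integers. Apply the steps with $c=0$ and $c'=2^{h-1-j}\gamma_j$, for $j=0,\dots,h-1$. By induction, the value after $j$ steps is

$$\lfloor x/2^j\rfloor+2^{h-j}\sum_{i<j}\gamma_ib_i.$$

We can also add a constant in the last step. So steps compute every affine function of the bits with nonnegative integer coefficients.

In particular, we can keep $x$ and append two bits holding $b_i+b_j$ or $b_i+1$. The upper bit of the first is an AND, and the lower bit of the second is a NOT. A last affine function selects the output bits. Each map of Section A.7.1 is therefore a composition of at least two and at most polynomially many steps. All intermediate values lie in $[0,2^B)$, with $B$ polynomial. Let $M$ be the total number of steps.

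#### A.7.3 The Reduction

Take a variable $x^0\in[0,2^\ell-1]$. For each map, attach a path starting at $x^0$, with one edge per step. For each $i$, identify the last variables of the paths of $U_i$ and $U_i'$. Let $z\in[0,1]$ be the last variable on the path of $\mathrm{Acc}$. We call the variables so far *registers*. The edge of a step from $x$ to $y$ has the term $R^2$, where

$$R=(2y-x-2c)(2y-x+1-2c').$$

To each register $x$, attach a further path $v_0=x,v_1,\dots,v_B$, with terms $(v_j-2v_{j+1})^2(v_j-2v_{j+1}-1)^2$ and $v_B^2$. All variables other than $x^0$ and $z$ range over $[0,2^B]$. Let $P$ be the sum of all these terms, and set

$$F=KP-8z/\alpha,$$

with $K$ chosen below.

**Inputs in the language.** Give $x^0$ the balanced law of a strategy accepted with probability at least $7/8$. Propagate it along the steps, and set $v_j=\lfloor x/2^j\rfloor$. Balance gives consistency at the identified registers. All penalties vanish, so $\mathrm{LCR}(F)\le-7$.

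**Other inputs.** Take any pseudo-marginals, and put $\varepsilon^2=\mathbb{E}_p[P]$. Let $[x]$ be the nearest integer, with ties rounded down, and let $d(x)=|x-[x]|$. Since $d(t)\le2|t(t-1)|$, we have $\|d(v_j)\|\le2\|d(v_{j+1})\|+2\varepsilon$. Also $\|d(v_B)\|\le\varepsilon$. So every register satisfies

$$\|d(x)\|\le3\cdot2^B\varepsilon.$$

Suppose that $d(x),d(y),|R|<1/6$ on a step edge. The two factors of $R$ differ by an odd integer, so one of them has absolute value below $1/3$. Rounding $x$ and $y$ changes this factor by less than $1/2$, and therefore makes it zero. Thus $[y]$ is the image of $[x]$ under the step. By Markov's inequality, this fails with probability at most

$$36(18\cdot4^B+1)\varepsilon^2\le4^{B+5}\varepsilon^2.$$

Let $\pi$ be the law of $[x^0]$, and put $\delta=2M4^{B+5}\varepsilon^2$. Applying a map does not increase the $\ell_1$ distance between laws, so errors add along paths. Hence

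$$\|U_i\pi-U_i'\pi\|_1\le\delta,\qquad\mathbb{E}_p[z]\le\mathbb{E}_\pi[\mathrm{Acc}]+\delta+3\cdot2^B\varepsilon.$$

Choose a rational $\varepsilon_0>0$ of polynomial bit length such that $\varepsilon\le\varepsilon_0$ implies both $\delta\le4^{-\ell}$ and $\delta+3\cdot2^B\varepsilon\le\alpha/8$. Set $K=8/(\alpha\varepsilon_0^2)$.

If $\varepsilon>\varepsilon_0$, then $\mathbb{E}_p[F]\ge0$ because $z\le1$. Otherwise, Claim A.2 and Thm. 6.2 give $\mathbb{E}_\pi[\mathrm{Acc}]\le\alpha/4$. Then $\mathbb{E}_p[z]\le3\alpha/8$, and $\mathbb{E}_p[F]\ge-3$. Thus $\mathrm{LCR}(F)\ge-3$.

Finally, rescale every interval to $[-1,1]$ and apply Cor. 3.2. The construction takes polynomial time and yields a quartic MRF with Hessian at least $I$ and the same LCR value. □

## References

[1] A. A. Ahmadi, A. Olshevsky, P. A. Parrilo, and J. N. Tsitsiklis. NP-hardness of deciding convexity of quartic polynomials and related problems. *Mathematical Programming*, 137, 2013.

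[2] H. Bauermeister, E. Laude, T. Möllenhoff, M. Moeller, and D. Cremers. Lifting the convex conjugate in Lagrangian relaxations: A tractable approach for continuous Markov random fields. arXiv:2107.06028.

[3] A. Fix and S. Agarwal. Duality and the continuous graphical model. In *ECCV*, 2014.

[4] A. Griewank and Ph. L. Toint. On the existence of convex decompositions of partially separable functions. *Mathematical Programming*, 28, 1984.

[5] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[6] A. Jeż and A. Okhotin. Conjunctive grammars over a unary alphabet: Undecidability and unbounded growth. *Theory of Computing Systems*, 46, 2010.

[7] Y. T. Kalai, R. Raz, and O. Regev. On the space complexity of linear programming with preprocessing. In *ITCS*, 2016.

[8] Y. T. Kalai, R. Raz, and R. D. Rothblum. How to delegate computations: The power of no-signaling proofs. In *STOC*, 2014.

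[9] K. Kubjas, O. Kuznetsova, E. Robeva, P. Semnani, and L. Sodomaco. Log-concave density estimation in undirected graphical models. arXiv:2206.05227.

[10] P. Lincoln, J. Mitchell, A. Scedrov, and N. Shankar. Decision problems for propositional linear logic. *Annals of Pure and Applied Logic*, 56, 1992.

[11] D. Malioutov, J. Johnson, and A. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *JMLR*, 7, 2006.

[12] M. Minsky. Recursive unsolvability of Post's problem of "tag" and other topics in theory of Turing machines. *Annals of Mathematics*, 74, 1961.

[13] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[14] C. Moallemi and B. Van Roy. Convergence of the min-sum algorithm for convex optimization. arXiv:0705.4253.

[15] J. Nie, Z. Qu, X. Tang, and L. Zhang. A characterization for tightness of the sparse Moment-SOS hierarchy. arXiv:2406.06882.

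[16] D. Průša and T. Werner. Universality of the local marginal polytope. In *CVPR*, 2013.

[17] N. Ruozzi. Exactness of approximate MAP inference in continuous MRFs. In *NIPS*, 2015.

[18] N. Ruozzi and S. Tatikonda. Message-passing algorithms for quadratic minimization. *JMLR*, 14, 2013.

[19] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[20] Y. Wald and A. Globerson. Tightness results for local consistency relaxations in continuous MRFs. In *UAI*, 2014.
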